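# Sharp error bounds for the Moreau-Yosida approximation of sparse posterior distributions, without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atchadé (2015) smoothed spike-and-slab posterior distributions with the forward-backward envelope. For convex models he bounded the error in the $\beta$-metric by $\sqrt{\gamma d}$ plus a data-dependent remainder of order $\gamma d$, where $\gamma$ is the smoothing parameter. We show that the approximation is close in total variation to the exact posterior blurred by a known Gaussian noise. The remainder is controlled by the oscillation of the Hessian of the log-likelihood and by the curvature of the slab, and log-concavity is not required of either. The earlier rate bound follows with a smaller constant, and examples show that each term of the new bound is needed. For linear regression with the Laplace slab of the earlier paper and inclusion probability $d^{-\alpha}$, $\alpha>1$, the remainder is $O(d^{1-\alpha}\sqrt{\log d})$ for every design, every response, and every $\gamma$ for which the approximation exists. The earlier bound grew at least like $\log d$. In this model we also find the exact leading constant of the worst-case error.

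## 1. Introduction

Spike-and-slab priors (Mitchell and Beauchamp, 1988) treat variable selection and estimation as a single problem. With suitable slabs their posterior distributions contract at optimal rates (Castillo et al., 2015). These posteriors are mixtures of mutually singular measures, so ordinary Markov Chain Monte Carlo (MCMC) methods do not apply to them directly.

Atchadé (2015) proposed to replace such a posterior $\check\Pi$ by a distribution $\check\Pi_\gamma$ with a smooth density, built from the forward-backward envelope of Patrinos et al. (2014). His main theorem assumes a log-concave likelihood, a log-concave slab and some growth conditions. It states that
$$
\mathsf d_\beta(\check\Pi_\gamma,\check\Pi)\le\sqrt{\gamma d}+2(1-e^{-\varrho_\gamma}),\qquad
\varrho_\gamma\le3\gamma\Big[\tfrac12\max_\delta c(\delta)+d(L_1+2L_2)+L_2\mathcal R(z)\Big].\tag{1}
$$
The constants are recalled in Corollary 5. The first term comes from replacing exact zeros by small Gaussian variables. The remainder is the more important term for inference, since it bounds the distortion of the posterior model probabilities. At the recommended value of $\gamma$, the bound on $\varrho_\gamma$ is at least of order $d$. For linear regression the same paper gives a second bound, under a restricted eigenvalue condition, but that one is at least of order $\log d$. Neither bound explains the accuracy seen in its simulations.

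Most other work on Moreau-Yosida smoothing follows Pereyra (2016) and treats targets with a Lebesgue density. For a convex $G$-Lipschitz penalty, Durmus et al. (2018) bound the total variation bias by $\gamma G^2$. Xin and Zhang (2026) give a Wasserstein analogue, and use an averaged curvature of the penalty to control the discretization error of the Langevin algorithm. Brosse et al. (2017) treat convex constraints, and Eftekhari et al. (2022) do so with the forward-backward envelope. These results do not cover mixtures over models. Atchadé and Bhattacharyya (2018) prove contraction for a different relaxation of the spike. For linear regression, Montanari and Wu (2024) use an exact Gaussian augmentation of the posterior, which plays a central role below.

### 1.1. Main contribution

Suppose that the Hessian of the negative log-likelihood lies between two symmetric matrices $A\preceq B$, which may be indefinite, and let $\Sigma=\gamma(I-\gamma A)^{-1}$. Theorem 3 shows that
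$$
\mathsf d_\beta(\check\Pi_\gamma,\check\Pi)\le\sqrt{\operatorname{Tr}\Sigma}+2\big(1-e^{-\omega_\gamma-\zeta_\gamma}\big),
$$
where $\omega_\gamma$ accounts for the likelihood and $\zeta_\gamma$ for the slab. After one explicit randomization step, the first term disappears and the bound holds in total variation.

Under the assumptions of (1), the first term is $\sqrt{\gamma d}$ and $\omega_\gamma+\zeta_\gamma$ is at most two thirds of the bound on $\varrho_\gamma$ (Corollary 5). The gain can be much larger. For a Laplace slab of rate $\lambda$, inclusion probability $\mathsf q$ and $2\gamma B\preceq I$, Theorem 4 gives
$$
\omega_\gamma+\zeta_\gamma\le\gamma\operatorname{Tr}(B-A)+\gamma\lambda^2\frac{d\,\mathsf q}{1-\mathsf q}.\tag{2}
$$
The size of the Hessian is replaced by its oscillation, which is zero in linear regression. In the slab term, $d$ is replaced by about the prior mean of the model size, which may tend to zero. The term $\mathcal R(z)$ is gone. Proposition 6 and Theorem 7 give matching lower bounds.

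Sections 2 and 3 introduce the posterior distributions and their smoothing. Section 4 contains the general bounds and Section 5 treats linear regression. A discussion follows in Section 6, and the proofs are in Section 7.

### 1.2. Notation

Let $\Delta=\{0,1\}^d$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. For $\delta\in\Delta$ we write $j\in\delta$ when $\delta_j=1$, and $|\delta|$ for the number of such $j$. The span of $\{e_j:j\in\delta\}$ is $\mathbb R^d_\delta$. Its Lebesgue measure is $\mu_\delta$ (a unit point mass if $\delta=0$), and $\theta_\delta$ is the projection of $\theta$ on it. In any dimension we put $\varphi(x)=e^{-\|x\|^2/(2\gamma)}$.

The space $\Delta\times\mathbb R^d$ carries the metric $(\|\delta-\delta'\|_1^2+\|\theta-\theta'\|^2)^{1/2}$. For probability measures $\mu,\mu'$, the distance $\mathsf d_{\rm tv}(\mu,\mu')$ is the supremum of $|\mu(f)-\mu'(f)|$ over $\|f\|_\infty\le1$. The distance $\mathsf d_\beta$ is the same supremum over $\|f\|_\infty+\operatorname{Lip}(f)\le1$. If $\mu$ and $\mu'$ dominate a common nonnegative measure of mass $x$, then $\mathsf d_{\rm tv}(\mu,\mu')\le2(1-x)$.

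## 2. Posterior distributions with sparse priors

The data $z$ are fixed, and $\ell$ is the negative log-likelihood. The prior draws a model $\delta$ with probability $\pi_\delta$. It then draws the parameter from a probability measure $\nu_\delta(\mathrm du)=e^{-P(u|\delta)}\mu_\delta(\mathrm du)$, where $P(\cdot|\delta)=+\infty$ outside $\mathbb R^d_\delta$. With $h=\ell+P$, the posterior is
$$
\check\Pi(\delta,\mathrm du)=C^{-1}\pi_\delta\,e^{-h(u|\delta)}\mu_\delta(\mathrm du).
$$
We assume that $C<\infty$, and write $\mathbb E$ for expectation over $(\delta,u)\sim\check\Pi$. We speak of a *product slab* when $P(u|\delta)=\sum_{j\in\delta}V(u_j)$ on $\mathbb R^d_\delta$, for a positive density $p=e^{-V}$ on $\mathbb R$.

**H1.** The function $\ell$ is twice continuously differentiable, and there are symmetric matrices $A,B$ with $A\preceq\nabla^2\ell(\theta)\preceq B$ for all $\theta$.

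**H2.** There is $\rho\ge0$ such that $P(\cdot|\delta)+\frac\rho2\|\cdot\|^2$ is convex and lower semi-continuous for all $\delta$.

H1 allows non-convex models, such as regression with Student errors. H2 allows all log-concave slabs, including non-separable and constrained ones. It also allows heavy-tailed slabs such as the Student and generalized double Pareto densities.

We call $\gamma>0$ *admissible* if $\gamma\lambda_{\max}(B)<1$ and $\gamma\rho<1$. We then set
$$
r=-\tfrac12\log(1-\gamma\rho),\qquad\Sigma=\gamma(I-\gamma A)^{-1}.
$$

## 3. The Moreau-Yosida approximation

For admissible $\gamma$, let
$$
P_\gamma(y|\delta)=\min_u\Big[P(u|\delta)+\frac{\|u-y\|^2}{2\gamma}\Big],
$$
and let $\operatorname{Prox}_\gamma(y|\delta)$ be the unique minimizer. With $y(\theta)=\theta-\gamma\nabla\ell(\theta)$, the forward-backward envelope and the approximation of Atchadé (2015) are
$$
h_\gamma(\theta|\delta)=\ell(\theta)-\frac\gamma2\|\nabla\ell(\theta)\|^2+P_\gamma(y(\theta)|\delta),\qquad
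\check\Pi_\gamma(\delta,\mathrm d\theta)=C_\gamma^{-1}\pi_\delta(2\pi\gamma)^{|\delta|/2}e^{-h_\gamma(\theta|\delta)}\mathrm d\theta.
$$
The approximation is well-defined when the normalizing constant $C_\gamma$ is finite.

Our analysis compares the Moreau-Yosida smoothing of the slab with its Gaussian smoothing:
$$
m_\delta(y)=(2\pi\gamma)^{|\delta|/2}e^{-P_\gamma(y|\delta)},\qquad g_\delta(y)=\int\varphi(y-u)\,\nu_\delta(\mathrm du).
$$
Let $\mu_\delta^+$ be the image of $\mu_\delta$ under $\operatorname{Prox}_\gamma(\cdot|\delta)$, and let $\nu^+_\delta(\mathrm du)=e^{-P(u|\delta)}\mu^+_\delta(\mathrm du)$. The measure $\mu_\delta^+$ is the one that appears in the Steiner formula for Hessian measures (Colesanti and Hug, 2000).

**Proposition 1.** *Assume H2 and $\gamma\rho<1$. For all $\delta\in\Delta$ and $y\in\mathbb R^d$,*
$$
e^{-r|\delta|}g_\delta(y)\le m_\delta(y)\le e^{r|\delta|}\int\varphi(y-u)\,\nu_\delta^+(\mathrm du).\tag{3}
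$$
*For a product slab, $\nu_\delta^+$ is the product over $j\in\delta$ of the nonnegative measures $p(u_j)(\mathrm du_j+\gamma V''(\mathrm du_j))$, where $V''$ is the distributional second derivative.*

*Proof.* Section 7.1.

**Example 2.** For the Laplace slab $p(u)=\frac\lambda2e^{-\lambda|u|}$ we have $r=0$ and
$$
p(u)\big(\mathrm du+\gamma V''(\mathrm du)\big)=p(u)\,\mathrm du+\gamma\lambda^2\,\mathsf{Dirac}(0).
$$
The two sides of (3) thus come from slabs that differ only by an atom at the origin. The prior already has a large atom there, which absorbs the difference. This is the source of the factor $\mathsf q$ in (2).

## 4. Accuracy of the approximate posterior distribution

### 4.1. Connection with Gaussian augmentation

Let $\bar\Pi_\gamma$ be the law of $(\delta,u+\xi)$, where $(\delta,u)\sim\check\Pi$ and $\xi\sim\mathbf N(0,\Sigma)$ are independent. It has the same model probabilities as $\check\Pi$.

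Let $K_\gamma$ be the Markov kernel that sends $(\delta,\theta)$ to $(\delta,u)$, with $u$ drawn from
$$
\varphi(y(\theta)-u)\,\nu_\delta(\mathrm du)\big/g_\delta(y(\theta)).
$$
This is a restricted Gaussian oracle in the sense of Lee et al. (2021). Its output is exactly sparse, and for a product slab it consists of $|\delta|$ independent one-dimensional draws.

When $\ell$ is quadratic with Hessian $A$, one has $\bar\Pi_\gamma K_\gamma=\check\Pi$. Up to a linear change of variables this is the Hubbard-Stratonovich decomposition, as used by Bauerschmidt and Bodineau (2019) and Montanari and Wu (2024). We show that $\check\Pi_\gamma$ is close to $\bar\Pi_\gamma$.

### 4.2. Approximation bounds

Define
$$
C_-=\sum_\delta\pi_\delta e^{-r|\delta|}\!\int e^{-\ell}\mathrm d\nu_\delta,\qquad C_+=\sum_\delta\pi_\delta e^{r|\delta|}\!\int e^{-\ell}\mathrm d\nu^+_\delta,
$$
$$
\omega_\gamma=\frac12\log\frac{\det(I-\gamma A)}{\det(I-\gamma B)},\qquad\zeta_\gamma=\log\frac{\max(C,C_+)}{C_-},\qquad\varepsilon_\gamma=2\big(1-e^{-\omega_\gamma-\zeta_\gamma}\big).
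$$

**Theorem 3.** *Assume H1 and H2. Let $\gamma$ be admissible, with $\zeta_\gamma<\infty$. Then $\check\Pi_\gamma$ is well-defined, and*
$$
\mathcal E_\gamma:=\max\big\{\mathsf d_{\rm tv}(\check\Pi_\gamma,\bar\Pi_\gamma),\ \mathsf d_{\rm tv}(\check\Pi_\gamma K_\gamma,\check\Pi)\big\}\le\varepsilon_\gamma,\tag{4}
$$
$$
\mathsf d_\beta(\check\Pi_\gamma,\check\Pi)\le\sqrt{\operatorname{Tr}\Sigma}+\mathcal E_\gamma.\tag{5}
$$
*For the law of $(\delta,\theta_\delta)$ under $\check\Pi_\gamma$, the bound (5) holds with $\mathbb E\sum_{j\in\delta}\Sigma_{jj}$ in place of $\operatorname{Tr}\Sigma$.*

*Proof.* Section 7.2.

Differentiating the log-determinant along the segment from $A$ to $B$ gives
$$
\omega_\gamma=\frac\gamma2\int_0^1\operatorname{Tr}\big[(I-\gamma A-x\gamma(B-A))^{-1}(B-A)\big]\mathrm dx\le\frac{\gamma\operatorname{Tr}(B-A)}{2(1-\gamma\lambda_{\max}(B))}.\tag{6}
$$

We give two bounds on $\zeta_\gamma$. The first holds for all product slabs. The second uses the fact that the usual slabs are smooth away from the origin.

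**H3.** The slab is a product, and $u\mapsto V(u)-\lambda|u|-\bar\rho u^2/2$ is concave for some $\lambda,\bar\rho\ge0$. If $\lambda>0$, there is $\tau<\infty$ such that $\sum_{j\notin\delta}\pi_{\delta+e_j}\le\tau\pi_\delta$ for all $\delta$. If $\lambda=0$ we set $\tau=0$.

For independent $\mathbf{Ber}(\mathsf q)$ indicators one can take $\tau=d\mathsf q/(1-\mathsf q)$. The Laplace slab has $\rho=\bar\rho=0$, the elastic net has $\rho=0$, and Student slabs have $\lambda=0$. The generalized double Pareto slab $p(u)\propto(1+|u|/c_1)^{-c_2}$ has $\lambda=c_2/c_1$, $\rho=c_2/c_1^2$ and $\bar\rho=0$.

Let $S(x)=\log\mathbb E\,e^{x|\delta|}$. Then $S'(0)$ is the posterior mean of the model size. For $x\ge0$ we have $S(x)\le\bar sx$, where $\bar s\le d$ is the largest model size allowed by the prior.

**Theorem 4.** *Assume H1 and H2 with a product slab, and let $\gamma$ be admissible.*

1. *With $b=\max(0,B_{11},\dots,B_{dd})$,*
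$$
\zeta_\gamma\le S(r)+\log\mathbb E\exp\Big(\sum_{j\in\delta}\big[r+\gamma b+\gamma V'(u_j)^2\big]\Big).
$$
2. *If H3 holds, then*
$$
\zeta_\gamma\le\frac{2\gamma\lambda p(0)\tau}{\sqrt{1-\gamma\rho}}+S\Big(\log\frac{1+\gamma\bar\rho}{1-\gamma\rho}\Big).
$$

*Proof.* Section 7.3.

Part 2 and (6) give (2). More generally, under H1–H3 with $2\gamma\max(\lambda_{\max}(B),\rho)\le1$, they give
$$
\mathcal E_\gamma\le2\gamma\big[\operatorname{Tr}(B-A)+(\bar\rho+2\rho)\bar s+3\lambda p(0)\tau\big].\tag{7}
$$
The data enter (7) only through $A$ and $B$. Part 1 shows that Theorem 3 contains the rate bound in (1).

**Corollary 5.** *Make the assumptions of Atchadé (2015, Section 4.2). That is, $\ell$ is convex and twice continuously differentiable with $L_1$-Lipschitz gradient, the slab is a log-concave product, and for some $L_2\ge0$, all $\delta$ and $\mu_\delta$-almost all $u$,*
$$
\|(\nabla\ell(u))_\delta\|^2\le2L_2\ell(u),\qquad\sum_{j\in\delta}V'(u_j)^2\le c(\delta)+2L_2P(u|\delta).
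$$
*Let $4\gamma\max(L_1,L_2)\le1$ and $\mathcal R(z)=\max_\delta\inf_uh(u|\delta)$. Then Theorem 3 applies with $\Sigma=\gamma I$, and*
$$
\omega_\gamma+\zeta_\gamma\le2\gamma\Big[\tfrac12\max_\delta c(\delta)+d(L_1+2L_2)+L_2\mathcal R(z)\Big].
$$

*Proof.* Section 7.4.

### 4.3. Lower bounds

The first term in (5) cannot be dropped. If $\pi_0=1$ and $A=B$, then $u=0$ under $\check\Pi$, while $\theta\sim\mathbf N(0,\Sigma)$ under $\check\Pi_\gamma$.

To test the remainder, let $\mathcal D_\gamma$ be the total variation distance between the $\delta$-marginals of $\check\Pi_\gamma$ and $\check\Pi$. Functions of $\delta$ alone show that $\mathcal D_\gamma\le\mathcal E_\gamma$ and $\mathcal D_\gamma\le3\,\mathsf d_\beta(\check\Pi_\gamma,\check\Pi)$.

**Proposition 6.**

1. *Let $0\preceq A\preceq B$, $A\ne B$ and $\gamma\lambda_{\max}(B)<1$. There is a sequence of posteriors satisfying H1–H3 along which $\zeta_\gamma\to0$ and $\mathcal D_\gamma\to2\tanh(\omega_\gamma/4)$.*
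2. *Let $\gamma,\bar\rho>0$ and $1\le\bar s\le d$. There is a posterior satisfying H1–H3 with $A=B=0$ and $\lambda=\rho=0$ for which $\mathcal D_\gamma=2\tanh\big(\frac{\bar s}8\log(1+\gamma\bar\rho)\big)$.*

*Proof.* Section 7.5.

For $x\ge0$ and $i\ge1$ we have $\tanh(x/i)\ge1-e^{-x/i}\ge(1-e^{-x})/i$. Hence $\varepsilon_\gamma$ is attained up to a factor $4$ in the first example and a factor $8$ in the second. The term involving $\tau$ is treated next.

## 5. Application to linear regression with a Laplace slab

Let $\ell(\theta)=\|z-X\theta\|^2/(2\sigma^2)$ with $X\in\mathbb R^{n\times d}$, and take $A=B=H:=X'X/\sigma^2$. The indicators are independent $\mathbf{Ber}(\mathsf q)$ with $0<\mathsf q<1$, and $p(u)=\frac\lambda2e^{-\lambda|u|}$. Put $\tau=d\mathsf q/(1-\mathsf q)$ and $t=\lambda\sqrt\gamma$.

Theorems 3 and 4 already give $\mathcal E_\gamma\le2\tau t^2$. To find the exact size of the error, define
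$$
a(x)=\begin{cases}t\displaystyle\int_0^\infty\big(1-e^{-tv}\cosh(xv)\big)e^{-v^2/2}\,\mathrm dv,&|x|\le t,\\[3mm]
t\displaystyle\int_0^\infty e^{-|x|v}\sinh(tv)\,e^{-v^2/2}\,\mathrm dv,&|x|\ge t.\end{cases}
$$
The two formulas agree at $|x|=t$. The function $a$ is positive, even and decreasing in $|x|$, and $a(0)\le\min(t^2,t\sqrt{\pi/2})$. For admissible $\gamma$, set
$$
\eta=\frac{\mathsf q}{1-\mathsf q}\sum_{j=1}^d\int a\;\mathrm d\mathbf N(0,1-\gamma H_{jj}).
$$

**Theorem 7.** *For any design $X$, the distribution $\check\Pi_\gamma$ is well-defined if and only if $\gamma\lambda_{\max}(H)<1$. In that case the following hold.*

1. *For every $z\in\mathbb R^n$,*
$$
\mathcal E_\gamma\le2\min\big\{\tau a(0),\ e^{\tau a(0)}\eta\big\}.
$$
*The ratio of the $\theta$-marginal densities of $\check\Pi_\gamma$ and $\bar\Pi_\gamma$ lies everywhere in $[e^{-\tau a(0)},e^{\tau a(0)}]$.*
2. *For $z=0$, we have $\mathcal D_\gamma\ge2e^{-2\tau}\eta/(1+\eta)$.*
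3. *We have $0.3\,\tau\min(t,t^2)\le\eta\le1.3\,\tau\min(t,t^2)$.*

*Consequently, as $\tau(1+t)\to0$, both $\sup_z\mathcal D_\gamma$ and $\sup_z\mathcal E_\gamma$ equal $(2+o(1))\,\eta$, uniformly in $n$, $d$ and $X$.*

*Proof.* Section 7.6.

Atchadé (2015, Section 5) takes $\lambda^2=16\max_jH_{jj}\log d$ and $\mathsf q=d^{-\alpha}$ with $\alpha>1$. For $d\ge2$ this gives $\tau\le2d^{1-\alpha}$. It also gives $t\le4\sqrt{\log d}$, because $\gamma H_{jj}<1$. Inserting these values in part 1 yields the following.

**Corollary 8.** *With this prior, for every $X\neq0$, every $z$, and every $\gamma<1/\lambda_{\max}(H)$,*
$$
\mathcal E_\gamma\le d^{1-\alpha}\min\Big\{21\sqrt{\log d},\ 64\,\gamma\max_jH_{jj}\log d\Big\}.
$$

The earlier result for this prior assumes a sparse true parameter, Gaussian noise and a restricted eigenvalue condition. It bounds a conditional mean of $\varrho_\gamma$ by a quantity that diverges with $d$ and does not vanish as $\gamma\to0$. Corollary 8 uses none of these assumptions, and its bound vanishes in both limits. In particular, whenever $\check\Pi$ contracts at a given rate or selects the true model as $d\to\infty$, so does $\check\Pi_\gamma K_\gamma$.

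## 6. Further discussion

Atchadé (2015) raised the question of the trade-off between accuracy, which calls for a small $\gamma$, and MCMC mixing, which calls for a large one. In the setting of Corollary 8, accuracy places no constraint on $\gamma$ for large $d$, once $K_\gamma$ is applied. For a non-quadratic likelihood, Proposition 6 shows that $\omega_\gamma$ must be small in the worst case.

We have not studied mixing times. We have also used global bounds on the Hessian. It would be useful to replace $A$ and $B$ by bounds valid only where the posterior concentrates.

## 7. Appendix: Proofs of the main results

### 7.1. Proof of Proposition 1

For $u\in\mathbb R^d_\delta$ we have $\varphi(y-u)=\varphi(y-y_\delta)\varphi(y_\delta-u)$. The three terms of (3) therefore share the factor $\varphi(y-y_\delta)$, and we may assume $y\in\mathbb R^d_\delta$. All points below lie in $\mathbb R^d_\delta$, and $s=|\delta|$.

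The function $F_y(u)=P(u|\delta)+\|u-y\|^2/(2\gamma)$ is strongly convex with modulus $e^{-2r}/\gamma$. Hence
$$
F_y(u)\ge P_\gamma(y|\delta)+\frac{e^{-2r}}{2\gamma}\|u-\operatorname{Prox}_\gamma(y|\delta)\|^2.\tag{8}
$$
Integrating $e^{-F_y}$ gives $g_\delta(y)\le e^{-P_\gamma(y|\delta)}(2\pi\gamma e^{2r})^{s/2}$, which is the first inequality.

For the second, fix $v$ and put $u=\operatorname{Prox}_\gamma(v|\delta)$. The function $F_y$ is $F_v$ plus an affine function with gradient $(v-y)/\gamma$. Applying (8) to $F_v$, we get for every $x$
$$
F_y(x)\ge F_y(u)+\frac1\gamma\langle v-y,x-u\rangle+\frac{e^{-2r}}{2\gamma}\|x-u\|^2\ge F_y(u)-\frac{e^{2r}}{2\gamma}\|v-y\|^2.
$$
This is the Polyak-Łojasiewicz inequality for $F_y$. Minimizing over $x$ gives
$$
e^{-F_y(\operatorname{Prox}_\gamma(v|\delta))}\ge e^{-P_\gamma(y|\delta)}\exp\Big(-\frac{e^{2r}}{2\gamma}\|v-y\|^2\Big).
$$
Now integrate against $\mu_\delta(\mathrm dv)$. The left side gives $\int\varphi(y-u)\nu_\delta^+(\mathrm du)$ and the right side gives $e^{-rs}m_\delta(y)$.

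For a product slab, the proximal map acts separately on each coordinate $j\in\delta$. It sends $v$ to $u$ exactly when $u+\gamma V'(u-)\le v\le u+\gamma V'(u+)$. Since $u^2/2+\gamma V(u)$ is strictly convex, the preimage of $(u_1,u_2]$ is an interval of length $u_2-u_1+\gamma V''((u_1,u_2])$. The image of Lebesgue measure is therefore $\mathrm du+\gamma V''(\mathrm du)$. ∎

### 7.2. Proof of Theorem 3

As in Atchadé (2015), we bound the normalizing constant and then use a minorization. The comparison measure is different here, and the estimates come from Proposition 1.

Put $w(\theta)=\exp(-\ell(\theta)+\frac\gamma2\|\nabla\ell(\theta)\|^2)$, so that
$$
\check\Pi_\gamma(\delta,\mathrm d\theta)=C_\gamma^{-1}\pi_\delta\,w(\theta)\,m_\delta(y(\theta))\,\mathrm d\theta.\tag{9}
$$
Expanding the square in $\varphi(y(\theta)-u)$ gives
$$
w(\theta)\varphi(y(\theta)-u)=e^{-\ell(u)}k(u,\theta),\tag{10}
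$$
where
$$
k(u,\theta)=\exp\Big(\ell(u)-\ell(\theta)-\langle\nabla\ell(\theta),u-\theta\rangle-\frac{\|u-\theta\|^2}{2\gamma}\Big).
$$
This is the identity behind the Bregman form of the forward-backward envelope (Liu and Pong, 2017).

For $M\in\{A,B\}$, let $k_M(x)=\exp(-x'(I-\gamma M)x/(2\gamma))$. Its integral is $N_M=(2\pi\gamma)^{d/2}\det(I-\gamma M)^{-1/2}$, so $N_B/N_A=e^{\omega_\gamma}$. Taylor's formula and H1 give
$$
k_A(\theta-u)\le k(u,\theta)\le k_B(\theta-u).\tag{11}
$$
By the upper bounds in (3) and (11), identity (10) and Tonelli's theorem,
$$
C_\gamma\le\sum_\delta\pi_\delta e^{r|\delta|}\int e^{-\ell(u)}\Big(\int k(u,\theta)\,\mathrm d\theta\Big)\nu^+_\delta(\mathrm du)\le N_BC_+<\infty.\tag{12}
$$
Thus $\check\Pi_\gamma$ is well-defined.

Let $Q$ be the law of $(\delta,\theta,u)$ when $(\delta,\theta)\sim\check\Pi_\gamma$ and $u$ is drawn by $K_\gamma$. Let $Q_0$ be the law of $(\delta,u+\xi,u)$, with $(\delta,u)\sim\check\Pi$ and $\xi\sim\mathbf N(0,\Sigma)$ independent. By (9) and (10),
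$$
Q=\frac{\pi_\delta}{C_\gamma}\,\frac{m_\delta(y(\theta))}{g_\delta(y(\theta))}\,e^{-\ell(u)}k(u,\theta)\,\nu_\delta(\mathrm du)\,\mathrm d\theta,\qquad
Q_0=\frac{\pi_\delta}{N_AC}\,e^{-\ell(u)}k_A(\theta-u)\,\nu_\delta(\mathrm du)\,\mathrm d\theta.\tag{13}
$$
The lower bounds in (3) and (11), followed by (12), yield
$$
Q\ \ge\ \frac{N_AC}{C_\gamma}\,e^{-r|\delta|}\,Q_0\ \ge\ e^{-\omega_\gamma}\frac{C}{\max(C,C_+)}\,e^{-r|\delta|}\,Q_0.\tag{14}
$$
The last measure is also dominated by $Q_0$. Since $\mathbb E\,e^{-r|\delta|}=C_-/C$, its mass is $e^{-\omega_\gamma-\zeta_\gamma}$. Hence $\mathsf d_{\rm tv}(Q,Q_0)\le\varepsilon_\gamma$. Taking the $(\delta,\theta)$-marginals and the $(\delta,u)$-marginals proves (4).

Finally, $\mathsf d_\beta(\check\Pi_\gamma,\bar\Pi_\gamma)\le\mathcal E_\gamma$. The distance $\mathsf d_\beta(\bar\Pi_\gamma,\check\Pi)$ is at most the mean of $\|\xi\|$, and so at most $\sqrt{\operatorname{Tr}\Sigma}$. This proves (5). Under $Q_0$ we have $\theta_\delta=u+\xi_\delta$, and the same argument with $\xi_\delta$ gives the last claim. ∎

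### 7.3. Proof of Theorem 4

By the Cauchy-Schwarz inequality, $C/C_-=1/\mathbb E\,e^{-r|\delta|}\le e^{S(r)}$. Therefore
$$
\zeta_\gamma\le S(r)+\log\max(1,C_+/C).\tag{15}
$$

**Part 1.** We use a one-dimensional inequality.

**Lemma 9.** *If $f\in C^2(\mathbb R)$ and $f''\le b$, then*
$$
\int e^{-f}p\,\big(\mathrm du+\gamma V''(\mathrm du)\big)\le\int e^{-f}p\,\big(1+\gamma b+\gamma V'^2\big)\,\mathrm du.
$$

*Proof.* We may assume that the right side is finite. The function $\psi=e^{-f-V}$ is locally Lipschitz, and $V'-f'$ has locally bounded variation. For a smooth compactly supported $\chi$, integration by parts gives
$$
\int\chi^2\psi\;\mathrm d(V'-f')=-\int(\chi^2\psi)'(V'-f')\,\mathrm du=\int\psi\big[(\chi V'-\chi')^2-(\chi f'-\chi')^2\big]\mathrm du.
$$
Dropping the last square and using $f''\le b$, we obtain
$$
\int\chi^2\psi\,\big(\mathrm du+\gamma V''(\mathrm du)\big)\le\int\psi\big[(1+\gamma b)\chi^2+\gamma(\chi V'-\chi')^2\big]\mathrm du.
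$$
Take $\chi(u)=\chi_0(u/R)$ with $\chi_0(0)=1$, and let $R\to\infty$. Fatou's lemma applies on the left, since the measure is nonnegative. Dominated convergence applies on the right. ∎

As a function of any one coordinate, $\ell$ has second derivative at most $b$. By Proposition 1 and Tonelli's theorem, we can apply Lemma 9 to the coordinates $j\in\delta$ one after another. This gives
$$
\int e^{-\ell}\mathrm d\nu_\delta^+\le\int e^{-\ell(u)}\prod_{j\in\delta}\big(1+\gamma b+\gamma V'(u_j)^2\big)\,\nu_\delta(\mathrm du).
$$
Hence $C_+/C\le\mathbb E\exp\big(\sum_{j\in\delta}[r+\gamma b+\gamma V'(u_j)^2]\big)$. The right side is at least one, so (15) gives part 1.

**Part 2.** Put $\kappa=2e^r\gamma\lambda p(0)$ and $r'=r+\log(1+\gamma\bar\rho)$. By H3, $V''\le2\lambda\,\mathsf{Dirac}(0)+\bar\rho\,\mathrm du$, so
$$
e^rp(u)\big(\mathrm du+\gamma V''(\mathrm du)\big)\le e^{r'}p(u)\,\mathrm du+\kappa\,\mathsf{Dirac}(0).
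$$
Expand the product of these measures over $j\in\delta$, and let $\delta'\le\delta$ record the coordinates that receive the first term. Then
$$
C_+\le\sum_{\delta'}e^{r'|\delta'|}\Big(\int e^{-\ell}\mathrm d\nu_{\delta'}\Big)\sum_{i\ge0}\kappa^iU_i(\delta'),\qquad U_i(\delta')=\sum_{\delta\ge\delta',\ |\delta|=|\delta'|+i}\pi_\delta.
$$
If $\lambda=0$, only the term $U_0(\delta')=\pi_{\delta'}$ remains. If $\lambda>0$, double counting and H3 give
$$
(i+1)U_{i+1}(\delta')=\sum_{\delta\ge\delta',\ |\delta|=|\delta'|+i}\ \sum_{j\notin\delta}\pi_{\delta+e_j}\le\tau U_i(\delta'),
$$
so that $U_i(\delta')\le\pi_{\delta'}\tau^i/i!$. In both cases $C_+/C\le e^{\kappa\tau+S(r')}$, and (15) gives $\zeta_\gamma\le\kappa\tau+S(r)+S(r')$.

Since $S$ is convex with $S(0)=0$, we have $S(r)+S(r')\le S(r+r')$. It remains to note that $r+r'=\log\frac{1+\gamma\bar\rho}{1-\gamma\rho}$. ∎

### 7.4. Proof of Corollary 5

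Take $A=0$, $B=L_1I$ and $\rho=0$. We use the inequality $-\log(1-x)\le2x$ for $0\le x\le\frac12$. First,
$$
\omega_\gamma=-\tfrac d2\log(1-\gamma L_1)\le\gamma dL_1.
$$
The assumptions imply $L_2\ell\ge0$, so $\sum_{j\in\delta}V'(u_j)^2\le c(\delta)+2L_2h(u|\delta)$. With $x=2\gamma L_2\le\frac12$, part 1 of Theorem 4 gives
$$
\zeta_\gamma\le\gamma dL_1+\gamma\max_\delta c(\delta)+\log\mathbb E\,e^{xh(u|\delta)}.
$$
We bound the last term by the dilation argument of Atchadé (2015). For $u,u_0\in\mathbb R^d_\delta$, convexity gives
$$
(1-x)h(u|\delta)\ge h\big((1-x)u+xu_0\,|\,\delta\big)-xh(u_0|\delta).
$$
A change of variables then shows that $\mathbb E[e^{xh}\mid\delta]\le(1-x)^{-|\delta|}e^{xh(u_0|\delta)}$. Taking the infimum over $u_0$ and averaging over $\delta$,
$$
\log\mathbb E\,e^{xh}\le4\gamma dL_2+2\gamma L_2\mathcal R(z).
$$
Adding the bounds proves the corollary. ∎

### 7.5. Proof of Proposition 6

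Both examples use the slab $\mathbf N(0,1/\bar\rho)$. For this slab the function $F_y$ of Section 7.1 is quadratic with Hessian $(\bar\rho+1/\gamma)I$, so $m_\delta=(1+\gamma\bar\rho)^{|\delta|/2}g_\delta$. By (13), the model probabilities satisfy
$$
\check\Pi_\gamma(\delta)\propto\check\Pi(\delta)\,(1+\gamma\bar\rho)^{|\delta|/2}\,\mathbb E[W(u)\mid\delta],\qquad W(u)=\int k(u,u+x)\,\mathrm dx\in[N_A,N_B].\tag{16}
$$
We also use the fact that two distributions on two points, with odds $e^{x}$ and $e^{-x}$, are at total variation distance $2\tanh(|x|/2)$.

**Part 1.** The matrix $M=B-A$ is positive semidefinite and nonzero, so we may assume $M_{11}>0$. For $R,T>0$, let
$$
\ell(\theta)=\tfrac12\theta'A\theta+R\sqrt{R^2+\theta'M\theta}-T\theta_1.
$$
Then
$$
\nabla^2\ell(\theta)=A+\frac{R}{\sqrt{R^2+\theta'M\theta}}\Big(M-\frac{M\theta\theta'M}{R^2+\theta'M\theta}\Big).
$$
This lies between $A$ and $B$, because $M\theta\theta'M\preceq(\theta'M\theta)M$.

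The function $W$ does not depend on $T$. As $R\to\infty$, the Hessian tends to $B$ uniformly on bounded sets, so $W(0)\to N_B$ by (11) and dominated convergence. For fixed $R$ and $v\to\infty$, the Hessian at $ve_1+x$ tends to $A$ uniformly for bounded $x$, so $W(ve_1)\to N_A$.

The posterior law of $u_1$ given $\delta=e_1$ is a fixed positive density tilted by $e^{Tu_1}$. It therefore escapes to $+\infty$ as $T\to\infty$, and $\mathbb E[W(u)\mid\delta=e_1]\to N_A$.

Choose the prior on $\{0,e_1\}$ so that the posterior odds of $e_1$ against $0$ are $e^{\omega_\gamma/2}$. Let $T\to\infty$, then $R\to\infty$, then $\bar\rho\to0$. By (16), the odds under $\check\Pi_\gamma$ tend to $e^{\omega_\gamma/2}N_A/N_B=e^{-\omega_\gamma/2}$. By Theorem 4, $\zeta_\gamma\le\log(1+\gamma\bar\rho)\to0$. A diagonal sequence has the required properties.

**Part 2.** Take $\ell=0$, so that $W$ is constant. Put the prior on $\{0,\delta\}$ with $|\delta|=\bar s$, and give $\delta$ the odds $(1+\gamma\bar\rho)^{-\bar s/4}$. By (16), its odds under $\check\Pi_\gamma$ are $(1+\gamma\bar\rho)^{\bar s/4}$. ∎

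### 7.6. Proof of Theorem 7

Here $r=0$ and $k(u,\theta)=k_H(\theta-u)$, and (10) holds for every $\gamma>0$. The model $\delta=0$ therefore contributes $\pi_0e^{-\ell(0)}\int k_H$ to $C_\gamma$. This is infinite if $\gamma\lambda_{\max}(H)\ge1$. If $\gamma\lambda_{\max}(H)<1$, then $C_\gamma<\infty$ by Theorems 3 and 4.

**A formula for the normalizing constant.** On $\mathbb R$, let
$$
m(y)=\sqrt{2\pi\gamma}\,\max_up(u)\varphi(y-u),\qquad g(y)=\int p(u)\varphi(y-u)\,\mathrm du.
$$
Then $m_\delta(y)=\prod_{j\in\delta}m(y_j)\prod_{j\notin\delta}\varphi(y_j)$, and likewise for $g_\delta$. The substitutions $y=\sqrt\gamma\,x$ and $u=\sqrt\gamma\,v$ give
$$
\frac{m(y)}{\varphi(y)}=\frac t2\sqrt{2\pi}\,e^{(|x|-t)_+^2/2}=\frac t2\int_{\mathbb R}e^{(|x|-t)_+v-v^2/2}\mathrm dv,\qquad
\frac{g(y)}{\varphi(y)}=\frac t2\int_{\mathbb R}e^{|x|v-t|v|-v^2/2}\mathrm dv.
$$
Subtracting, and folding the integrals onto $v>0$, we find $m(y)=g(y)+a(y/\sqrt\gamma)\varphi(y)$.

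For $y\in\mathbb R^d$ put $a_j=\frac{\mathsf q}{1-\mathsf q}a(y_j/\sqrt\gamma)$. Then $a_j\ge0$, $\sum_ja_j\le\tau a(0)$, and
$$
\sum_\delta\pi_\delta m_\delta(y)=\prod_{j=1}^d\big[(1-\mathsf q)(1+a_j)\varphi(y_j)+\mathsf q\,g(y_j)\big]=\sum_\delta\pi_\delta g_\delta(y)\prod_{j\notin\delta}(1+a_j).\tag{17}
$$
By (10) and (13),
$$
\bar\Pi_\gamma(\delta,\mathrm d\theta)=(N_HC)^{-1}\pi_\delta\,w(\theta)\,g_\delta(y(\theta))\,\mathrm d\theta.\tag{18}
$$
Set $y=y(\theta)$ in (17), multiply by $w(\theta)$ and integrate. We obtain
$$
\Lambda:=\frac{C_\gamma}{N_HC}=\int\prod_{j\notin\delta}(1+a_j)\,\mathrm dQ_0\ \in\ [1,e^{\tau a(0)}].\tag{19}
$$

**Part 1.** By (9), (17) and (18), the ratio of the $\theta$-marginal densities lies between $1/\Lambda$ and $e^{\tau a(0)}/\Lambda$. With (19), this proves the claim about densities.

The first inequality in (14) reads $Q\ge Q_0/\Lambda$. Hence
$$
\mathcal E_\gamma\le2(1-1/\Lambda)\le2\log\Lambda\le2\tau a(0).
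$$
Next, $y(\theta)=(I-\gamma H)\theta+\gamma X'z/\sigma^2$. Under $Q_0$ and given $(\delta,u)$, the vector $y(\theta)$ is therefore Gaussian with covariance $\gamma(I-\gamma H)$. The upper level sets of $a$ are symmetric intervals. Among Gaussian laws of a given variance, the centered one gives such an interval the largest mass. It follows that $\int\sum_ja_j\,\mathrm dQ_0\le\eta$.

Using $e^x-1\le xe^x$ in (19), we get $\Lambda-1\le e^{\tau a(0)}\eta$. Thus $\mathcal E_\gamma\le2(\Lambda-1)\le2e^{\tau a(0)}\eta$.

**Part 2.** Let $z=0$ and $p_0=\check\Pi(\delta=0)$. Since $\ell\ge0=\ell(0)$, we have $C\le1$, so $p_0\ge(1-\mathsf q)^d\ge e^{-\tau}$.

Under $Q_0$ and given $\delta=0$, the vector $y(\theta)$ is centered, so $\sum_ja_j$ has conditional mean exactly $\eta$. The integrand in (19) is at least $1+\mathbf 1_{\{\delta=0\}}\sum_ja_j$. Hence $\Lambda\ge1+p_0\eta$.

Since $m_0=g_0$, (9) and (18) give $\check\Pi_\gamma(\delta=0)=p_0/\Lambda$. Therefore
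$$
\mathcal D_\gamma\ge2p_0\Big(1-\frac1\Lambda\Big)\ge\frac{2p_0^2\eta}{1+p_0\eta}\ge\frac{2e^{-2\tau}\eta}{1+\eta}.
$$

**Part 3.** Since $a$ decreases in $|x|$ and $1-\gamma H_{jj}\le1$,
$$
\tau\int a\;\mathrm d\mathbf N(0,1)\le\eta\le\tau a(0).
$$
The upper bound follows from $\sqrt{\pi/2}<1.3$. For the lower bound,
$$
\int a\;\mathrm d\mathbf N(0,1)=\int\frac{m-g}{\sqrt{2\pi\gamma}}\,\mathrm dy=t\int_0^te^{-x^2/2}\mathrm dx+e^{-t^2/2}-1=\int_0^t(t-x)e^{-x^2/2}\mathrm dx.
$$
Restricting the last integral to $x\le\min(t,1)$ shows that it is at least $\frac12e^{-1/2}\min(t,t^2)\ge0.3\min(t,t^2)$.

Finally, $\tau(1+t)\to0$ forces $\tau$, $\tau a(0)$ and $\eta$ to tend to zero. The last assertion then follows from parts 1 and 2 and from $\mathcal D_\gamma\le\mathcal E_\gamma$. ∎
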